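# THE NUMBER OF POLICY ITERATIONS IN TUG-OF-WAR GAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the policy iteration algorithm of Cochet-Terrasson and Gaubert on mean payoff tug-of-war games, played on a connected undirected graph with $n$ nodes, $m$ arcs and real weights $r_{ij}$. If $r_{ij}+r_{ji}$ is the same on all edges, every run stops after $O(mn^3)$ iterations. If this sum may take two values, some runs have $2^{n^c}$ iterations, for a constant $c>0$. For the game with absorbing nodes, zero weights, and positive running payoffs within a factor $\kappa$ of one another, we obtain the bound $O(\kappa n^5)$. When $\kappa$ is polynomial in $n$, this solves the corresponding Dirichlet problem for the inhomogeneous infinity Laplace equation in strongly polynomial time.

## LE NOMBRE D'ITÉRATIONS SUR LES POLITIQUES DANS LES JEUX DE TIR À LA CORDE

**RÉSUMÉ.** Pour un jeu de tir à la corde avec gain moyen sur un graphe connexe non orienté, l'algorithme de Cochet-Terrasson et Gaubert effectue $O(mn^3)$ itérations si la somme $r_{ij}+r_{ji}$ est constante. Il peut en effectuer $2^{n^c}$ si elle prend deux valeurs.

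## VERSION ABRÉGÉE EN FRANÇAIS

Nous considérons l'opérateur $f$ défini par (2) ci-dessous, sous l'une de deux hypothèses. Dans le cas (R), les poids sont quelconques et le gain courant est une constante positive ou nulle ; on pose $K=4n^2$. Dans le cas (P), le graphe est non orienté, certains nœuds sont absorbants, les poids sont nuls, et les gains courants sont strictement positifs, de rapports majorés par $\kappa$ ; on pose $K=16\kappa n^3$.

Le Théorème 1 montre que $2K$ applications de $f$ divisent au moins par deux la distance d'un vecteur surharmonique à sa réduite. Sa preuve consiste à corriger une solution approchée à l'aide de ses pentes locales. La même correction montre que l'écart entre le gain moyen de la stratégie courante et celui du jeu décroît géométriquement. Un argument arithmétique donne alors les bornes $O(mn^3)$ et $O(\kappa n^5)$ (Théorème 2). Le Théorème 3 transporte une borne inférieure de Friedmann aux poids tels que $r_{ij}+r_{ji}=\pm2$.

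## 1. INTRODUCTION

Let $(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ arcs and real weights $r_{ij}$. In *tug-of-war*, a fair coin decides at each turn which of two players, Max and Min, moves a token along an arc. Min pays the weight of that arc to Max. The dynamic programming operator is

$$f_i(x)=\frac12\Big(\max_{(i,j)\in E}(r_{ij}+x_j)+\min_{(i,j)\in E}(r_{ij}+x_j)\Big).\tag{1}$$

By Kohlberg's theorem [8], $f$ has an *invariant half-line*: a map $w(t)=v+t\eta$ such that $f(w(t))=w(t+1)$ for large $t$. Its slope $\eta$ is the mean payoff vector $\chi(f)=\lim_k f^k(x)/k$. Cochet-Terrasson and Gaubert [5] compute invariant half-lines of general stochastic games with perfect information by policy iteration, and they illustrate the method on (1). Large instances of such games are solved in [1]. The bound on the number of iterations given in these works is the number of strategies.

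In this note, we ask for which tug-of-war games this algorithm is fast. On connected undirected graphs, that is, for symmetric $E$, we obtain a dichotomy. If $r_{ij}+r_{ji}$ takes one value, there are $O(mn^3)$ iterations, independently of the size of the weights. If it may take two values, no polynomial bound holds.

The upper bound applies to a larger family. Assume that $(V,E)$ is strongly connected. Given weights $a_{ij}$, a possibly empty set $B\subset V$ of absorbing nodes, and running payoffs $h_i$, put

$$f_i(x)=h_i+\frac12\Big(\max_{(i,j)\in E}(a_{ij}+x_j)+\min_{(l,i)\in E}(x_l-a_{li})\Big)\quad(i\notin B),\qquad f_i(x)=x_i\quad(i\in B).\tag{2}$$

Thus Min follows the arcs backwards, with opposite weights. We consider two cases.

- **(R)** The $a_{ij}$ are arbitrary, and all the $h_i$ equal one number $h\ge0$.
- **(P)** The set $E$ is symmetric, $a=0$, $B\ne\emptyset$, and $0<h_i\le\kappa h_j$ for all $i,j\notin B$.

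When $B=\emptyset$, changing $h$ only adds a constant to $f$, which does not affect the algorithm. Its sign is then immaterial, and we take $h=0$. In particular, (R) covers (1) when $E$ is symmetric and $r_{ij}+r_{ji}=2h$, with $a_{ij}=r_{ij}-h$. Case (P) is the game with positive running payoff of Peres, Schramm, Sheffield and Wilson [10].

Strongly polynomial bounds for policy iteration were proved for a fixed discount factor by Ye [15], and for two players by Hansen, Miltersen and Zwick [7]. Akian and Gaubert [3] extended them to mean payoff games in which some state has bounded expected hitting times under all pairs of strategies. These results do not apply here. On a complete graph with loops, a pair of strategies can have $n$ recurrence classes, or hitting times of order $2^n$. Without structural assumptions, policy iteration is not polynomial [6], even for deterministic one-player problems [16].

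The closest work on (2) concerns zero running payoff. If $B=\emptyset$, the equation $f(x)=x$ is then matrix balancing in the maximum norm, written in logarithmic coordinates. Schneider and Schneider [12] solve it by a direct polynomial algorithm, and Schulman and Sinclair [13] prove a polynomial geometric rate for a one-sided relaxation. For undirected graphs with $a=0$ and $B\neq\emptyset$, the corresponding results are due to Lazarus et al. [9] and to Amir, Nazarov and Peres [4]. Theorem 1 below extends estimates of this type to nonzero running payoffs, for which we know of no earlier polynomial algorithm allowing arbitrary boundary values.

Relaxation estimates alone do not control the algorithm of [5], because it discards the current half-line whenever the mean payoff improves. We deal with this through Lemma 1, which shows that for $B=\emptyset$ *every* improvement multiplies the error in the mean payoff by at most $1-1/(2n)$. The lemma builds on the observation, used in [9, 10], that the slope of an infinity harmonic function cannot decrease along optimal play.

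## 2. SUPER-HARMONIC VECTORS AND SPEED OF REDUCTION

The map (2) preserves order and commutes with the addition of constants. We write $\|\cdot\|$ for the sup-norm. A vector $x$ is *super-harmonic*, *harmonic* or *sub-harmonic* if $f(x)\le x$, $f(x)=x$ or $f(x)\ge x$, respectively.

A *strategy* $\sigma$ selects an arc $(\sigma(i),i)$ for each $i\notin B$. Keeping only the term $l=\sigma(i)$ in the minimum gives a convex map $f^\sigma\ge f$. We call $\sigma$ *greedy at* $x$ if $f^\sigma(x)=f(x)$. Set $K=4n^2$ in case (R), and $K=16\kappa n^3$ in case (P).

**Theorem 1.** *Assume (R) or (P).*

*(i) If $\varepsilon\ge0$ and $f(z)\ge z-\varepsilon$, there is a sub-harmonic vector $y$ with $z-K\varepsilon\le y\le z$.*

*(ii) If $u$ is super-harmonic, then $f^k(u)$ decreases to a harmonic vector $Q_fu$, which is the greatest sub-harmonic vector below $u$. For all $k\geq1$,*

$$\|f^k(u)-Q_fu\|\le\frac Kk\,\|u-Q_fu\|.$$

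The next lemma will also be used in Section 3.

**Lemma 1.** *Let $F$ be an operator (2) with zero running payoffs. Suppose that $F(x)\le x+\lambda$ with $\lambda>0$, that $\sigma$ is greedy at $x$, and that $0\le\delta\le\lambda/(2n)$. Then some vector $y$ satisfies*

$$x\le y\le x+4n^2\delta,\qquad F^\sigma(y)\le y+\lambda-\delta.$$

*Proof.* Put $b_{ij}=a_{ij}+x_j-x_i$. Let $c_i=\max_{(l,i)\in E}b_{li}$ for $i\notin B$, and $c_i=+\infty$ for $i\in B$. The hypothesis gives, for every arc $(i,j)$,

$$b_{ij}\le c_i+2\lambda,\qquad b_{ij}\le c_j.\tag{3}$$

Let $J=\bigcup_{i\notin B}[c_i-2\lambda,c_i+2\lambda]$. For $t\le+\infty$, let $\theta(t)$ be the Lebesgue measure of $\{s\in J:s\le t\}$, and put $\phi=\delta\theta^2/(4\lambda^2)$. As $\theta\le4n\lambda$, the function $\phi$ is nondecreasing, is $1$-Lipschitz, and takes values in $[0,4n^2\delta]$. Since $\theta$ has slope one on each of the intervals defining $J$,

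$$\phi(c_i+2\lambda)+\phi(c_i-2\lambda)-2\phi(c_i)=2\delta\qquad(i\notin B).\tag{4}$$

Define $y_i=x_i+4n^2\delta-\phi(c_i)$, and fix $i\notin B$. Both $\phi$ and $t\mapsto t-\phi(t)$ are nondecreasing. Hence, by (3), every arc $(i,j)$ satisfies

$$a_{ij}+y_j-y_i\le b_{ij}-\phi(b_{ij})+\phi(c_i)\le c_i+2\lambda-\phi(c_i+2\lambda)+\phi(c_i).$$

For $l=\sigma(i)$ we have $b_{li}=c_i$, so (3) gives $c_l\ge c_i-2\lambda$. Therefore

$$y_l-a_{li}-y_i\le-c_i-\phi(c_i-2\lambda)+\phi(c_i).$$

Adding these inequalities and using (4), we get $F_i^\sigma(y)-y_i\le\lambda-\delta$. For $i\in B$, the left side is zero. ∎

*Proof of Theorem 1.* In (i), we may assume $\varepsilon>0$.

*Part (i), case (R).* Reverse all the arcs, keeping their weights, and let $F$ be the resulting operator with zero running payoffs. For $i\notin B$ we have $F_i(-z)=h-f_i(z)$. Thus $F(-z)\le-z+\lambda_0$, where $\lambda_0=h+\varepsilon$.

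Apply Lemma 1 repeatedly, starting from $-z$, with $\delta_j=(\lambda_j-h)/(2n)$ and $\lambda_{j+1}=\lambda_j-\delta_j$. This is allowed because $h\ge0$. We have $\sum_j\delta_j=\varepsilon$, so the vectors obtained increase to a limit $-y\le-z+4n^2\varepsilon$. By continuity $F(-y)\le-y+h$, which means that $f(y)\ge y$.

*Part (i), case (P).* The vector $z$ is sub-harmonic for the running payoffs $h_i+\varepsilon$. It suffices to prove the following step and to repeat it finitely many times.

> If $z$ is sub-harmonic for $h'_i=h_i+t$, with $t\ge0$, and $0\le\delta\le\min_ih_i/(2K+2)$, then some $y$ with $z-K\delta\le y\le z$ is sub-harmonic for $h'_i-\delta$.

After rescaling, we may assume that $\min_i h'_i=1$. Then $h'_i\le\kappa$ and $\delta\le1/(2K+2)$. For $i\notin B$, choose a neighbour $i^+$ maximising $z$, and put $s_i=z_{i^+}-z_i$. Every neighbour $l$ of $i$ satisfies

$$\rho_{il}:=z_{i^+}+z_l-2z_i+2h'_i\ge0.$$

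We shall construct $\psi\in[0,K]^V$ such that

$$\psi_{i^+}+\psi_l-2\psi_i\ge2\qquad\text{whenever }\rho_{il}\le1.\tag{5}$$

Then $y=z+\delta(\psi-K)$ is as required. Indeed, $y_{i^+}+y_l-2y_i+2h'_i\ge2\delta$ for every neighbour $l$. This follows from (5) if $\rho_{il}\le1$, and from $1-2K\delta\ge2\delta$ otherwise.

Order the nodes outside $B$ by increasing $s_i$. Cut this list into *bands* wherever two consecutive values differ by more than $2\kappa$. Suppose that $\rho_{il}\le1$, so that

$$z_i-z_l=s_i+\beta,\qquad \beta:=2h'_i-\rho_{il}\in[1,2\kappa].$$

If $l\notin B$, then $s_l\ge z_i-z_l>s_i$. If $j=i^+\notin B$, then $\rho_{ji}\ge0$ gives $s_j\ge s_i-2\kappa$. Hence each of $i^+$ and $l$ lies in the band of $i$, in a later band, or in $B$.

For a band $W$ with $\nu$ nodes, put $T=\max_{j\in W}|s_j|+2\kappa$. Let $\theta(t)$ be the measure of $[t,\infty)\cap\bigcup_{j\in W}[z_j-T,z_j+T]$. Then $\theta\le2\nu T$. For $i\in W$, we have $\theta(z_i)\ge T$, and $\theta$ has slope $-1$ on $[z_i-T,z_i+T]$. So, when $\rho_{il}\le1$,

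$$\theta(z_{i^+})^2+\theta(z_l)^2-2\theta(z_i)^2=2\beta\theta(z_i)+s_i^2+(s_i+\beta)^2\ge2T+s_i^2.\tag{6}$$

The definition of a band gives $T\le|s_i|+2\kappa\nu$. Multiplying by $T$ and using $2T|s_i|\le T^2+s_i^2$, we obtain $T^2\le2\kappa\nu(2T+s_i^2)$. Therefore the function $\phi_W=4\kappa\nu\theta^2/T^2$, which takes values in $[0,16\kappa\nu^3]$, satisfies

$$\phi_W(z_{i^+})+\phi_W(z_l)-2\phi_W(z_i)\ge2$$

by (6). Let $S_W$ be the sum of $16\kappa|W'|^3$ over the bands $W'$ preceding $W$. Set $\psi_i=S_W+\phi_W(z_i)$ for $i\in W$, and $\psi_i=K$ for $i\in B$. Then $\psi\in[0,K]^V$. Moreover, $\psi_j\ge S_W+\phi_W(z_j)$ whenever $j$ lies in $W$, in a later band, or in $B$. This proves (5).

*Part (ii).* By (i), there is a sub-harmonic vector below $u$. Every such vector lies below all the $f^k(u)$. These therefore decrease to a harmonic vector $v$, which is the greatest sub-harmonic vector below $u$. Put

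$$\varepsilon=\|u-v\|/k,\qquad z=\max_{1\le j\le k}\big(f^j(u)-(k-j)\varepsilon\big).$$

Then $f^k(u)\le z\le u$, and $u-k\varepsilon\le v\le z$. So $z\ge f^j(u)-(k-j)\varepsilon$ for $0\le j<k$. Applying $f$ and taking the maximum over $j$ gives $f(z)\ge z-\varepsilon$. The vector $y$ given by (i) lies below $u$, so $f^k(u)-K\varepsilon\le y\le v$. ∎

## 3. POLICY ITERATION AND NUMBER OF IMPROVEMENTS

We need the following facts from [2] and [5, Theorem 1]; see also [1, §3]. Let $g$ be convex, order preserving and commuting with the addition of constants, and let $x$ be harmonic for $g$. The matrices whose $i$-th row is a subgradient of $g_i$ at $x$, for every $i$, are stochastic. They form the set $\partial g(x)$. The union $C(g)$ of their recurrence classes does not depend on $x$.

**(S)** *If $g(u)\le u$, exactly one harmonic vector $Q_gu$ of $g$ agrees with $u$ on $C(g)$. It is the least super-harmonic vector of $g$ that is at least $u$ on $C(g)$.*

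In particular $Q_gu\le g^j(u)\le u$, so uniqueness gives $Q_gu=\lim_jg^j(u)$.

**Algorithm 1** ([5]). Start from any strategy $\sigma_1$ and any invariant half-line $w^1$ of $f^{\sigma_1}$. Write $w^k(t)=v^k+t\eta^k$. Iteration $k$ is as follows, all conditions being understood for large $t$.

1. Stop if $\sigma_k$ is greedy at $w^k(t)$.
2. Take $\sigma_{k+1}$ greedy at $w^k(t)$, retaining $\sigma_k(i)$ wherever it attains the minimum.
3. If $\chi(f^{\sigma_{k+1}})\ne\eta^k$, take for $w^{k+1}$ any invariant half-line of $f^{\sigma_{k+1}}$. Otherwise the iteration is *degenerate*, and $w^{k+1}$ is the invariant half-line of $f^{\sigma_{k+1}}$ obtained from $w^k$ by spectral projection.

We shall use the form of this projection only when $\eta^k=0$. It is then given by $v^{k+1}=Q_gv^k$, with $g=f^{\sigma_{k+1}}$.

**Theorem 2.** *Every run of Algorithm 1 has $O(mn^3)$ iterations in case (R), and $O(\kappa n^5)$ iterations in case (P). In case (R) with $B=\emptyset$, moreover,*

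$$\|\eta^{k+1}-\chi(f)\|\le\Big(1-\frac1{2n}\Big)\|\eta^k-\chi(f)\|.\tag{7}$$

To remove the dependence on the size of the data, we adapt a lemma of Goemans, reported in [11]. Fix $\pi\in\mathbb R^d$. A real number has *height at most $N$* if it equals $y\cdot\pi/q$, where $y\in\mathbb Z^d$, $\|y\|_1\le N$ and $q\in\{1,\dots,N\}$.

**Lemma 2.** *If $\xi_1,\dots,\xi_s$ are positive, have height at most $N$, and satisfy $\xi_{j+1}\le\xi_j/2$, then $2^{s-1}\le N(3N^2)^d$.*

*Proof.* Write $\xi_j=y_j\cdot\pi/q_j$. The inequalities

$$(q_{j+1}y_j-2q_jy_{j+1})\cdot\pi'\ge0\quad(j<s),\qquad y_s\cdot\pi'\ge q_s$$

are satisfied by $\pi'=\pi/\xi_s$. The rows of their augmented matrix are integral, with $\ell^1$-norm at most $3N^2$. By Cramer's rule and Hadamard's inequality, a minimal face of this polyhedron contains a point with $\|\pi'\|\le(3N^2)^d$. At this point, $2^{s-1}\le y_1\cdot\pi'/q_1\le N\|\pi'\|$. ∎

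The same two tools give the following observation.

**(H)** *Consider a solvable linear system in at most $2n$ unknowns. Suppose that its rows are integral with $\ell^1$-norm at most $6$, and that its right-hand sides have the form $y\cdot\pi$, with $y$ integral and $\|y\|_1\le4$. Then it has a solution whose coordinates have height at most $N_0=8n\,6^{2n}$.*

*Proof of Theorem 2.* Let $\pi$ list the numbers $a_{ij}$ and $h$ in case (R), and the numbers $h_i$ in case (P). We shall later append $n$ more entries. Its length is thus $d=O(m)$ in case (R), and $d=O(n)$ in case (P).

*The slopes decrease geometrically.* Theorem 1(i) provides a sub-harmonic vector, so $\eta^k\ge\chi(f)\ge0$. For large $t$,

$$f^{\sigma_{k+1}}(w^k(t))=f(w^k(t))\le w^k(t+1).\tag{8}$$

Iterating gives $\eta^{k+1}\le\eta^k$. Let $\hat f$ be the operator (2) with all weights and running payoffs set to zero. Dividing (8) and the invariance equations by $t$, and letting $t\to\infty$, we get

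$$\hat f^{\sigma_k}(\eta^k)=\eta^k,\qquad \eta^{k+1}=\hat f^{\sigma_{k+1}}(\eta^{k+1})\le\hat f^{\sigma_{k+1}}(\eta^k)=\hat f(\eta^k)\le\eta^k.\tag{9}$$

Suppose first that $B=\emptyset$, so that $h=0$. By the first equation in (9), all successors of a node minimising $\eta^k$ also minimise it. Hence $\eta^k$ is a constant $\lambda_k$. It follows that $f(v^k)\le v^k+\lambda_k$, and that $\sigma_{k+1}$ is greedy at $v^k$. If $\lambda_k>0$, Lemma 1 gives $y$ with $f^{\sigma_{k+1}}(y)\le y+(1-\frac1{2n})\lambda_k$. Thus, whether or not $\lambda_k$ vanishes,

$$\lambda_{k+1}\le\Big(1-\frac1{2n}\Big)\lambda_k.\tag{10}$$

Suppose now that $B\ne\emptyset$. The operator $\hat f$ satisfies (R). Its harmonic vector $Q_{\hat f}\eta^k$ lies between $0$ and $\eta^k$, so it vanishes on $B$. If its maximum were positive, the set of maximisers would avoid $B$ and contain all its own predecessors, contradicting strong connectivity. So $Q_{\hat f}\eta^k=0$. By (9), $0\le\eta^{k+j}\le\hat f^j(\eta^k)$, and Theorem 1(ii) bounds the last vector.

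In both cases, $\|\eta^{k+8n^2}\|\le\|\eta^k\|/2$ as long as the run continues.

*The slopes have small height.* Choose moves of Max attaining the maxima in $f^{\sigma_k}(w^k(t))$ for large $t$. Together with $\sigma_k$, they give an affine map $x\mapsto b+Px$, where $P$ is stochastic and $2P$ is integral. The pair $(\eta^k,v^k)$ solves

$$2(I-P)\eta=0,\qquad 2\eta+2(I-P)v=2b.$$

Every solution has $\eta=\eta^k$, since $\eta$ must be the mean payoff of this affine map. By (H), the number $\|\eta^k\|=\max_i\eta^k_i$ has height at most $N_0$. Lemma 2 now shows that there are $O(dn^3)$ indices with $\eta^k\ne0$.

*The remaining iterations.* The run cannot stop with $\eta^k\neq0$. Indeed, at a stopping index (8) holds with $\sigma_{k+1}=\sigma_k$, and the argument above, applied to the constant continuation of the run, gives $\eta^k=0$. Let $k_0$ be the first index with $\eta^{k_0}=0$. Then $\chi(f)=0$, so (10) proves (7). All the improvements from $k_0$ on are degenerate.

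Put $u=v^{k_0}$ and $v=Q_fu$, and append the coordinates of $u$ to $\pi$. For $k\ge k_0$ and $g=f^{\sigma_{k+1}}$, the vector $v^{k+1}$ is the decreasing limit of $g^j(v^k)$. Since $g\ge f$, induction gives

$$v\le v^{k+1}\le g(v^k)=f(v^k)\le v^k.\tag{11}$$

Consequently $Q_fv^k=v$, and Theorem 1(ii) yields

$$\|v^{k+\lceil2K\rceil}-v\|\le\|v^k-v\|/2.\tag{12}$$

Write $C_k=C(f^{\sigma_k})$. We recall why $C_{k+1}\subset C_k$, a property stated in [5]. Let $Z$ be a recurrence class of $M\in\partial g(v^{k+1})$. On $Z$ we have $v^{k+1}=v^k$. By (11) and Step 2, $\sigma_{k+1}=\sigma_k$ on $Z$. For $i\in Z$, the row $M_i$ is supported by $Z$, so for all $x$,

$$f_i^{\sigma_k}(x)=g_i(x)\ge v_i^{k+1}+M_i(x-v^{k+1})=v_i^k+M_i(x-v^k).$$

Thus $Z$ is also a recurrence class of a matrix in $\partial f^{\sigma_k}(v^k)$.

It follows that $v^k=u$ on $C_k$. By (S), $v^k$ is the least element of the polyhedron

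$$\begin{aligned}x_j+x_{\sigma_k(i)}-2x_i&\le a_{\sigma_k(i)i}-a_{ij}-2h_i&&(i\notin B,\ (i,j)\in E),\\ x_i&\ge u_i&&(i\in C_k).\end{aligned}\tag{13}$$

A least element is a vertex, so by (H) the coordinates of $v^k$ have height at most $N_0$. There are finitely many such vectors. By (12), an infinite run would reach $v^k=v$, where Step 1 stops it. So the run is finite. Its last vector is harmonic and lies between $v$ and $u$, hence equals $v$.

Thus every $\|v^k-v\|$ is a difference of two numbers of height at most $N_0$, and has height at most $2N_0^2$. By Lemma 2 and (12), there are $O(Kdn)$ iterations after $k_0$. The total is $O(dn^3+Kdn)$, as claimed. ∎

**Corollary 1.** *Let a connected undirected graph, a nonempty set $B$ of nodes, and rational boundary values on $B$ be given. Let the rational numbers $h_i$, $i\notin B$, be all positive or all negative, with $|h_i|\le\kappa|h_j|$. A solution of*

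$$\max_{j\sim i}x_j+\min_{j\sim i}x_j-2x_i=-2h_i\qquad(i\notin B)$$

*with these boundary values can be computed exactly, in a number of arithmetic operations polynomial in $n$ and $\kappa$. The algorithm is strongly polynomial when $\kappa$ is bounded by a polynomial in $n$.*

*Proof.* Changing all signs if necessary, we are in case (P). Let $\sigma_1$ move along shortest paths to $B$. Whatever Max does, $B$ is reached within $n$ steps with probability at least $2^{-n}$. So the $n$-th iterate of $f^{\sigma_1}$ is a contraction on the vectors with the given boundary values. Take its fixed point as $v^1$; it is harmonic for $f^{\sigma_1}$.

Here $k_0=1$ and $B\subset C_k\subset C_1=B$, so the boundary values are preserved. Each $v^k$ minimises $\sum_ix_i$ over (13), whose matrix has entries in $\{0,\pm1,\pm2\}$. Tardos' algorithm [14] solves such linear programs in strongly polynomial time. By Theorem 2, $O(\kappa n^5)$ of them suffice. ∎

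We now return to (1), where a strategy selects one outgoing arc at each node.

**Theorem 3.** *There is a constant $c>0$ with the following property. For infinitely many $n$, there is a connected undirected graph with $n$ nodes and integer weights satisfying $|r_{ij}|\le6$ and $r_{ij}+r_{ji}\in\{-2,2\}$, on which some run of Algorithm 1 for (1) has at least $2^{n^c}$ iterations.*

An increasing affine change of the weights replaces $\{-2,2\}$ by any two distinct values.

*Proof.* A simple stochastic game $\Gamma$ has Max nodes, Min nodes, chance nodes with two equally likely successors, and sinks $\mathbf0$ and $\mathbf1$. It is *stopping* if a sink is reached almost surely under all strategies. For a strategy $\sigma$ of Min, let $x_p^\sigma$ be the largest probability with which Max can reach $\mathbf1$ from $p$. Strategy iteration switches every improvable Min node to a successor minimising $x^\sigma$.

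Friedmann [6] gives stopping games of size polynomial in $s$ on which this iteration takes at least $2^s$ steps. We may exchange the players and the sinks in his games, and realise their rational probabilities by fair coins as in [17], without affecting the iteration. It therefore suffices to reproduce strategy iteration on any stopping game $\Gamma$, with a graph of linear size.

For a node $p$ of $\Gamma$ with successor set $S(p)$, define two sets:

| node $p$ | $U(p)$ | $D(p)$ |
|---|---|---|
| Max | $S(p)$ | $\{p\}$ |
| Min | $\{p\}$ | $S(p)$ |
| chance, with successors $p',p''$ | $\{p'\}$ | $\{p''\}$ |
| sink | $\{\mathbf0\}$ | $\{\mathbf0\}$ |

Keep the nodes of $\Gamma$ and discard its arcs. For each $q\in U(p)$, add a path $p,e,e',q$, with two new nodes and weights

$$(r_{pe},r_{ee'},r_{e'q})=(6,4,2),\qquad(r_{ep},r_{e'e},r_{qe'})=(-4,-2,0).$$

For each $q\in D(p)$, add such a path with the opposite weights. Finally, on the two paths leaving $\mathbf1$, increase $r_{e'q}$ by one and decrease $r_{qe'}$ by one. The graph is connected, and its weights are as stated.

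At each node, distinct outgoing weights at the top, or at the bottom, of their range differ by at least three. Near the cube $[0,1]^V$, the maximum in (1) therefore uses only arcs of largest weight, and the minimum only arcs of least weight. There we have

$$f_e(x)=\tfrac12(x_p+x_{e'}),\qquad f_{e'}(x)=\tfrac12(x_e+x_q),\qquad f_p(x)=\tfrac12\big(\max_{U(p)}x_e+\min_{D(p)}x_e\big),$$

where $x_q$ is replaced by $x_q+1$ on the paths leaving $\mathbf1$. In the last formula, $e$ ranges over the first nodes of the indicated paths.

Extend $\sigma$ to the new graph: take the path to $\sigma(p)\in D(p)$ at each Min node, and the unique arc of least weight elsewhere. Extend $x^\sigma$ by the value $1$ inside the paths leaving $\mathbf1$, and by linear interpolation inside the other paths. The formulas above show that $x^\sigma$ is harmonic for $g=f^\sigma$.

Let $M\in\partial g(x^\sigma)$. A recurrence class of $M$ contains a node of $\Gamma$, and with each such node $p$ it contains elements of both $U(p)$ and $D(p)$. Since $\Gamma$ is stopping, it contains a sink, and hence $\mathbf0$. It is therefore the closed set $Z$ consisting of $\mathbf0$ and its two triangles. Thus $C(g)=Z$.

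If $y$ is also harmonic for $g$, then $y-x^\sigma\ge M(y-x^\sigma)$, so $y-x^\sigma$ is constant on $Z$. By (S), it is constant everywhere. Whenever the current strategy is the extension of $\sigma$, the current half-line therefore has slope zero and equals $x^\sigma$ up to a constant.

At a Min node $p$, Step 2 compares the numbers $(2x_p^\sigma+x_q^\sigma)/3$ for $q\in S(p)$. At all other nodes, it changes nothing. This is exactly a step of strategy iteration on $\Gamma$. ∎

**Example 1.** Subtracting its transpose from the weight matrix of the example in [5] gives

$$r=\begin{pmatrix}0&-1&-1\\1&0&-1\\1&1&0\end{pmatrix},$$

which falls under (R). For the initial strategy $\sigma_1=(1,1,3)$ used there, we may take $v^1=(0,4/5,7/5)$, with constant slope $\lambda_1=1/5$. By (7), the next iteration cannot be degenerate. It selects $\sigma_2=(2,3,1)$, with $\lambda_2=0$ and $v^2=(0,2/3,4/3)$. This vector is harmonic for $f$, and the run ends.

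The order $n^2$ in Theorem 1 is optimal in case (R). On a path with absorbing ends and zero weights and payoffs, the vector $u_i=\sin\frac{\pi(i-1)}{n-1}$ satisfies $f^k(u)=\big(\cos\frac{\pi}{n-1}\big)^ku$. We do not know the optimal exponents in Theorem 2.
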